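# RANDOM JURIES AND THE WORST-CASE PRICE OF TRANSITIVITY IN SELECTIVE RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective ranking should withhold comparisons that divide a population and display those that nearly everyone supports. We determine how far these goals are compatible when the output may be any partial order, in the worst case over populations of transitive users. We first allow arbitrarily many items. Every rule that always displays unanimous comparisons is then dominated by a *random jury*, which samples a random number of users and displays what they all agree on. This holds even for rules that know the whole population, and it needs no independence axiom. Next, suppose that support below $\sigma>1/2$ must never be displayed, and let $L=\lfloor(1-\sigma)/(1-\tau)\rfloor$ for a target $\tau\in[\sigma,1)$. As the number $n$ of items grows, the best guaranteed probability of displaying a comparison with support at least $\tau$ tends to exactly $L/(2L+2)$, which is below one half. Finally, we locate the onset of this loss. For large $n$, $\sigma$ bounded away from $1/2$, and $L\le\sqrt n$, the unavoidable probability of withholding is $\Theta(\min\{1,(\log n)/L\})$.

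## 1 INTRODUCTION

Pluralistic alignment and recommendation need summaries of preferences that do not overrule large groups. Selective rankings provide them by abstaining: they order two items only if a fraction $\sigma$ of the population agrees [16]. The recent method *SE-RO* [2] estimates such a ranking from incomplete data. It admits comparisons one pair at a time and then arranges the items in tiers.

The second step can discard much of what the first step finds. In one experiment of [2], the method admits 23.2% of the pairs in `Jester` and displays none. Three explanations are possible. The data may be too sparse, tiers may be too rigid, or any transitive output may have to suffer such losses. The distinction matters because the usual alternatives to tiers are also transitive. Thresholding the gap between reward scores gives a partial order. So does requiring disjoint score intervals, or agreement among all members of a reward ensemble.

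We isolate the cost of transitivity. We let a rule know the population, use randomness, and return any partial order. Our results concern its worst-case guarantees.

1. **Random juries are optimal.** Over unboundedly many items, every rule that always displays unanimous comparisons is dominated by a random jury, at all support floors and targets simultaneously (Thm. 2). Without the unanimity requirement, we determine the best trade-off exactly at a range of error levels and within $1/L$ at all of them (Cor. 3).
2. **A hard floor has an exact price.** If support below $\sigma$ is never displayed, the best guarantee for comparisons with support at least $\tau$ tends to $L/(2L+2)$ as $n\to\infty$ (Thm. 4). No target $\tau<1$ brings it to one half.
3. **The transition is at $L\asymp\log n$.** For $\sigma$ bounded away from $1/2$, the guarantee tends to one exactly when $L/\log n\to\infty$. It tends to one half when $1\ll L\ll\log n$ (Thm. 5).

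For example, take $\sigma=0.60$ and $\tau=0.95$. A jury of five displays each below-floor comparison with probability at most $0.6^5\approx0.078$. It displays each target comparison with probability at least $0.95^5\approx0.774$. No transitive rule that meets the first guarantee on all item sets can improve the second, however much data it has.

**Related Work.** *Selective rankings and abstention.* *SPA* [16] and *SE-RO* [2] return the finest tiering whose comparisons are all admitted. Ranking with abstention also produces general partial orders [8], and thresholded pairwise probabilities are transitive under Plackett–Luce and Mallows models [7]. We optimize over all partial orders and assume no model of the population.

*Oligarchy theorems.* Gibbard showed that an aggregation rule with transitive strict preferences is an oligarchy if it respects unanimity and independence of irrelevant alternatives [13]. There are related theorems for randomized and weighted outputs [3, 17, 21] and for approximate consistency [11, 19]. All of these assume that each issue is decided from the opinions on that issue. Tier construction violates this assumption. We drop it and conclude that a random oligarchy has guarantees at least as good as the given rule.

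*Paths in random graphs.* The constant $L/(2L+2)$ is the known edge-probability threshold for increasing paths with $L+1$ edges in arbitrarily dependent random graphs on $\mathbb N$ [4, 12]. We borrow the extremal random levels from that work, and the strategy of applying Ramsey theory before exchangeability from [4]. Their theorem does not give ours, because a support floor permits arbitrarily long chains.

*Partitions and hashing.* A partial order with bounded dissent is a bounded quasipartition in the sense of [18]. For general directed metrics, quasipartitions lose a polynomial factor [10, 18]. We find a logarithmic factor for populations of rankings. Our domination theorem has symmetric analogues in locality-sensitive hashing [9, 20], where collision probabilities form a positive semidefinite kernel. Display probabilities have no such property. Our finite construction combines noise with multiscale acyclic graphs, as in [1, 6, 15], and its analysis uses min-wise hashing [5].

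## 2 PROBLEM STATEMENT

A *population* is a probability distribution over linear orders of a finite item set. The *support* $\theta_{ij}$ is the probability that a user prefers $i$ to $j$, and $1-\theta_{ij}$ is the *dissent*.

A *rule* assigns to every population, on every finite item set, a random strict partial order $\succ$. It *displays* $(i,j)$ when $i\succ j$. Any procedure that samples preferences and returns a partial order is a rule, with the sampling counted as part of its randomness.

For a *floor* $\sigma$ and a *target* $\tau$, define

$$\mathrm{risk}(\sigma)=\sup_{\theta_{ij}<\sigma}\Pr(i\succ j),\qquad \mathrm{power}(\tau)=\inf_{\theta_{ij}\ge\tau}\Pr(i\succ j).$$

Both extrema range over all item sets, populations, and pairs. A rule is *Paretian* if $\mathrm{power}(1)=1$. Unless stated otherwise, $\frac12<\sigma\le\tau<1$ and

$$L=\left\lfloor\frac{1-\sigma}{1-\tau}\right\rfloor\ge1 .$$

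A *target comparison* has support at least $\tau$. By a union bound, the endpoints of a chain of at most $L$ target comparisons meet the floor.

**Retention.** An order is *safe* if everything it displays has support at least $\sigma$. The *retention* $\rho_n(\sigma,\tau)$ is the largest $\rho$ such that every population on $n$ items has a random safe order displaying each target comparison with probability at least $\rho$. It is nonincreasing in $n$, since extra items can be appended to every user's ranking.

Retention also describes deterministic outputs. By the minimax theorem, it is the share of weight that the best safe order displays, under the worst population and the worst weighting of its target comparisons. A weighting could record how often each pair arises in use.

Tiers guarantee no retention. Suppose everyone prefers $A$ to $B$, while half the users rank $C$ first and half rank it last. A safe tiering puts $C$ in the same tier as both $A$ and $B$, so it hides a unanimous comparison.

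## 3 ALGORITHMS

Two simple rules match our impossibility results. Proofs are in Appendix A.

> **Algorithm 1** Random Jury
>
> **Input:** a size $k\in\{1,2,\dots,\infty\}$, possibly random
>
> Sample $k$ independent users.
>
> **Output:** the comparisons that all of them support. For $k=\infty$, output those with support one.

> **Algorithm 2** Random Levels
>
> **Input:** the target comparisons and $L$
>
> Give each item an independent uniform level in $\{0,\dots,L\}$.
>
> Keep each target comparison that goes from a higher level to a lower one.
>
> **Output:** the transitive closure of the kept comparisons.

We use the conventions $0^0=1^\infty=1$ and $s^\infty=0$ for $s<1$.

**Proposition 1** (Guarantees of the two rules)**.** *A jury of size $k$ displays $(i,j)$ with probability $\theta_{ij}^k$. Algorithm 2 is always safe and displays each target comparison with probability $L/(2L+2)$.*

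Our main theorem bounds every rule by a mixture of juries and a remainder whose power is one half.

**Theorem 2** (Jury domination)**.** *For every rule there are weights $w_k\ge0$, indexed by $k\in\{0,1,\dots,\infty\}$ and with total $W\le1$, such that for all $\sigma\in(0,1)$ and $\tau\in[\frac12,1]$,*

$$\mathrm{risk}(\sigma)\ge\sum_kw_k\sigma^k,\qquad \mathrm{power}(\tau)\le\sum_kw_k\tau^k+\frac{1-W}2 .$$

*If the rule is Paretian, then $W=1$ and $w_0=0$. The jury whose size has law $w$ then has no greater risk and no smaller power at every such $\sigma$ and $\tau$.*

**Corollary 3** (Most powerful rules)**.** *Let $\frac12<\sigma<\tau<1$ and $\gamma=\ln\tau/\ln\sigma$. Let $\Pi(\delta)$ be the supremum of $\mathrm{power}(\tau)$ over all rules, Paretian or not, with $\mathrm{risk}(\sigma)\le\delta$.*

*(a) If $k\ge1$ is an integer with $(1-\gamma)\tau^k\ge\frac12$, then $\Pi(\sigma^k)=\tau^k$.*

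*(b) For every $\delta\in[0,1)$, we have $\left|\Pi(\delta)-\max\{\frac12,\delta^\gamma\}\right|\le1/L$.*

Testing each pair separately can drive risk to zero and power to one as data accumulate. Cor. 3 shows that transitivity alone rules this out.

**On a Hard Support Floor.** At zero risk, Algorithm 2 is exactly optimal.

**Theorem 4** (Exact price of transitivity)**.** *For all $\frac12<\sigma\le\tau<1$,*

$$\lim_{n\to\infty}\rho_n(\sigma,\tau)=\frac{L}{2(L+1)}.$$

When every comparison that meets the floor is a target, the limit is $1/4$. Raising the target moves it through $1/3,\ 3/8,\ 2/5,\dots$ Table 1 combines Thm. 4 with Cor. 3(a).

*Table 1: Exactly optimal power at $\sigma=0.60$ and $\tau=0.95$, over unboundedly many items.*

| Permitted risk | Best power | Attained by |
|---|---|---|
| $0.6^3=0.216$ | $0.95^3\approx0.857$ | Jury of 3 |
| $0.6^5\approx0.078$ | $0.95^5\approx0.774$ | Jury of 5 |
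| $0.6^{11}\approx0.004$ | $0.95^{11}\approx0.569$ | Jury of 11 |
| $0$ | $4/9$ | Nine random levels |

**On the Number of Items.** The preceding results use Ramsey's theorem and give no useful bound on $n$. A separate construction gives the correct scale.

**Theorem 5** (Logarithmic threshold)**.** *For every $\sigma_0\in(\frac12,1)$ there are $c,C,n_0>0$ such that the following hold whenever $\sigma_0\le\sigma\le\tau<1$ and $n\ge n_0$.*

*(a) For every value of $L$,*

$$\frac{L}{2(L+1)}\le\rho_n(\sigma,\tau)\le\frac12+3n^{-c/L}+C\sqrt{\frac{\ln\ln n}{\ln n}} .$$

*(b) If $L\le\sqrt n$, then*

$$c\min\Big\{1,\frac{\ln n}{L}\Big\}\le1-\rho_n(\sigma,\tau)\le\frac{5\ln n}{L}.$$

The last inequality is attained by a jury of $\lceil3\ln n/(1-\sigma)\rceil$ users whose output is discarded if it is unsafe. Without that check, the jury needs no knowledge of the population and is safe with probability at least $1-1/n$.

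**On Incomplete Preferences.** The impossibility results hold for every sampling design. Algorithm 2 can be run on any set of comparisons whose support is at least $\tau$. In particular, it can follow the admission stage of *SE-RO* at floor $\tau$, and it is safe whenever those admissions are correct.

Algorithm 1 uses the same users on every pair, but it can be simulated from sparse data. Suppose every support is estimated within $\xi$. Choose any population that matches the estimates within $\xi$ and draw the jury from it. Each pair is then displayed with probability between $(\theta_{ij}-2\xi)_+^k$ and $(\theta_{ij}+2\xi)^k$. We make no claim about the running time of this fit.

## 4 CONCLUDING REMARKS

Tiers and transitivity impose different costs. Tiers can hide everything with three items. General partial orders can keep almost all target comparisons, provided that their dissent is much smaller than $(1-\sigma)/\log n$. Well beyond that scale, no method can guarantee appreciably more than half of them. More data and richer reward models cannot change this as long as the output remains transitive and the floor is enforced.

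Our bounds concern worst-case populations and worst-case pairs, or weightings of pairs. A particular dataset may allow much higher coverage. The exact retention when $L$ is a constant multiple of $\log n$ remains open, as does the rate of convergence in Thm. 4.

## A PROOFS

### A.1 The two rules

*Proof of Prop. 1.* An intersection of linear orders is a strict partial order, and the jurors are independent. This proves the first claim.

In Algorithm 2, levels decrease along kept comparisons. The output is therefore a strict partial order, and each displayed pair is joined by a chain of at most $L$ target comparisons. A user who opposes the pair opposes some link, so its dissent is at most $L(1-\tau)\le1-\sigma$. A target comparison is displayed exactly when its first item has the higher level. This has probability $\frac12(1-\frac1{L+1})$. □

### A.2 From an arbitrary rule to labels

We first extract from any rule a random order that depends only on how users order the items. We then give each item a label. Displayed comparisons constrain the labels, but the joint law of two labels is unaffected by the users' opinions. Thms. 2 and 4 both follow from these two facts.

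Fix $p\ge1$ users of equal weight. Let $X\subset\mathbb R^p$ be countable and dense, with no two points agreeing in any coordinate. User $r$ prefers the point with the larger $r$th coordinate. The *dissent set* of $(x,y)$ is

$$\Delta(x,y)=\{r:y_r>x_r\}.$$

The *type* of a tuple of distinct points is the list of $p$ orders that the users induce on its indices. A random strict partial order on $X$ is *invariant* if its law on each finite tuple depends only on the type. For an invariant order, write $F(E)=\Pr(x\succ y)$ when $\Delta(x,y)=E$.

**Lemma 6** (Invariant limit)**.** *For every rule and every $p$, there is an invariant order such that, for all $\sigma,\tau$ and $E\subseteq[p]$,*

$$F(E)\le\mathrm{risk}(\sigma)\ \text{ if }\ 1-|E|/p<\sigma,\qquad F(E)\ge\mathrm{power}(\tau)\ \text{ if }\ 1-|E|/p\ge\tau .$$

*Proof.* We use the product Ramsey theorem [14]. Given $p$, $m$, $M$ and a finite number of colors, there is a $T$ such that every coloring of $\binom{[T]}m^p$ is constant on $\prod_r\binom{H_r}m$ for some sets $H_r\subseteq[T]$ of size $M$.

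Fix $M$. Run the rule on the items $[T]^p$, where user $r$ ranks by coordinate $r$ and breaks ties in a fixed way. An $m$-tuple of points that differ in every coordinate is determined by its type and its coordinate sets $(S_1,\dots,S_p)\in\binom{[T]}m^p$. Color $(S_1,\dots,S_p)$ by listing, for every type, the probability of every partial order on the corresponding tuple, rounded down to a multiple of $1/M$.

The number of colors does not depend on $T$. For large $T$, successive applications of the theorem give sets $H_r$ of size $M$ on which the colorings for all $m\le M$ are constant.

Enumerate $X$ and map its first $M$ points into $\prod_rH_r$, preserving all $p$ orders. Pull back the rule's output and leave the other points incomparable. Among these $M$ points, tuples of equal type give each partial order the same probability up to $1/M$. Every pair satisfies the stated risk and power bounds.

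Strict partial orders form a closed subset of the compact space $\{0,1\}^{X\times X}$. Any subsequential weak limit as $M\to\infty$ has the required properties. □

A *box* is a product of nonempty open intervals, possibly unbounded.

**Lemma 7** (Averages)**.** *Let $Z_y$ be uniformly bounded random variables indexed by the points of $X$ in a box. Suppose that $\mathbb E[Z_yZ_{y'}]$ depends only on $\Delta(y,y')$ for $y\ne y'$. Then the averages $\bar Z_Y=|Y|^{-1}\sum_{y\in Y}Z_y$ converge in $L^2$ as $|Y|\to\infty$, to a limit that does not depend on the choice of the finite sets $Y$.*

*Proof.* Write $c(E)$ for the common value. By symmetry of the product, $c(E)=c([p]\setminus E)$. Given $E$ and $E'$, choose two small boxes such that every pair from the first to the second has dissent set $E'$. In each, choose $N$ points so that every earlier point has dissent set $E$ against every later one. For the resulting sets $Y,Y'$,

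$$0\le\mathbb E(\bar Z_Y-\bar Z_{Y'})^2=2c(E)-2c(E')+O(1/N).$$

Since $E$ and $E'$ are arbitrary, $c$ is constant. Expanding the square for arbitrary finite $Y,Y'$ now gives $\mathbb E(\bar Z_Y-\bar Z_{Y'})^2=O(1/|Y|+1/|Y'|)$. □

Fix an invariant order. For $x\in X$ and $D\subseteq[p]$, the set $O_D(x)=\{z\ne x:\Delta(x,z)=D\}$ consists of the points of $X$ in a box. Invariance for triples lets us apply Lem. 7 to $Z_z=\mathbf 1\{x\succ z\}$ on this box. Call the limit $q_D(x)$. The *label* of $x$ is the vector

$$q(x)=(q_D(x))_{D\subseteq[p]}\in[0,1]^{2^p}.$$

The order and the labels are jointly invariant. Indeed, by density, a type-preserving map between two tuples extends to any finitely many further points. The finite averages that approximate the labels therefore have the same joint law with the order on both tuples, and this passes to the $L^2$ limit.

**Lemma 8** (Labels)**.** *Let $x\ne y$ and $E=\Delta(x,y)$.*

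*(a) $\Pr(x\succ y\mid q(x))=q_E(x)$.*

*(b) Almost surely on $\{x\succ y\}$, we have $q_C(x)\ge q_D(y)$ whenever $D\cap E\subseteq C\subseteq D\cup E$.*

*(c) The law $\nu$ of $(q(x),q(y))$ is the same for all ordered pairs, and hence symmetric. For every Borel function $u$ with at most $h$ values, $\Pr\big(u(q(x))=u(q(y))\big)\ge1/h$.*

*Proof.* (a) For bounded Borel $g$, the value $\mathbb E[\mathbf 1\{x\succ z\}g(q(x))]$ is the same for all $z\in O_E(x)$. Average over $z$ and take the limit.

(b) Consider the requirements $\Delta(x,z)=C$ and $\Delta(y,z)=D$ in coordinate $r$. If $r\in E$, they conflict only when $r\in D\setminus C$. If $r\notin E$, they conflict only when $r\in C\setminus D$. Both cases are excluded, so $O_C(x)\cap O_D(y)$ is infinite. On $\{x\succ y\}$, transitivity gives $\mathbf 1\{x\succ z\}\ge\mathbf 1\{y\succ z\}$. Average over $z$ in the intersection and apply Lem. 7.

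(c) For bounded Borel $g$, Lem. 7 applies to $g(q(z))$ on all of $X$. Call the limit $\bar g$. Average over two large sets whose cross pairs all have dissent set $E$. This gives

$$\mathbb E[g(q(x))\,g'(q(y))]=\mathbb E[\bar g\,\bar g'],$$

which does not depend on $E$. If $g_1,\dots,g_h$ indicate the level sets of $u$, then $\sum_j\bar g_j=1$. The probability of equal values is thus $\mathbb E\sum_j\bar g_j^2\ge1/h$. □

### A.3 Jury domination

*Proof of Thm. 2.* Fix $p$ and take the order of Lem. 6. Let $\pi(q)=\Pr(q(y)=q(x)\mid q(x)=q)$. By Lem. 8(c), this does not depend on the pair. Expectations of functions of $q$ below use the law of a single label.

Call a label $q$ *monotone* if $q_{D\setminus\{r\}}\ge q_D$ for all $D$ and $r$. Define its jury and its weight by

$$J(q)=\{r:q_{D\cup\{r\}}\ne q_D\text{ for some }D\},\qquad \omega(q)=\min\{\pi(q),q_\varnothing\}\,\mathbf 1\{q\text{ monotone}\}.$$

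If $E\cap J(q)=\varnothing$, then $q_E=q_\varnothing$. For $s\in[0,1]$, put

$$\phi_p(s)=\mathbb E\big[\omega(q)\,s^{|J(q)|}\big].$$

Let $G_p(s)$ be the mean of $F(E)$ when each user joins $E$ independently with probability $1-s$.

*Lower bound.* By Lem. 8(a), $F(E)=\mathbb E[q_E]\ge\mathbb E[\omega(q)\mathbf 1\{E\cap J(q)=\varnothing\}]$. Averaging over $E$ gives

$$G_p(s)\ge\phi_p(s)\qquad(0\le s\le1).\tag{1}$$

*Upper bound.* Let $s\ge\frac12$ and $\Delta(x,y)=E$. We split the event $\{x\succ y\}$ into three parts.

First suppose that the labels differ. Lem. 8(b) with $C=D$ gives $q(x)\ge q(y)$ in every coordinate. Since $\nu$ is symmetric, this part has probability at most $\frac12(1-\mathbb E\pi(q))$.

Otherwise both labels equal some $q$. Lem. 8(b) then gives, for every $D$,

$$q_{D\cup\{r\}}\ge q_D\quad(r\in E),\qquad q_{D\setminus\{r\}}\ge q_D\quad(r\notin E).\tag{2}$$

If $q$ is monotone, the first inequality in (2) must be an equality, so $E\cap J(q)=\varnothing$. Given $q(x)=q$, this part has probability at most

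$$\min\{\pi(q),q_E\}\,\mathbf 1\{E\cap J(q)=\varnothing\}=\omega(q)\,\mathbf 1\{E\cap J(q)=\varnothing\}.$$

Its average over $q$ and $E$ is at most $\phi_p(s)$.

If $q$ is not monotone, let $r(q)$ be the first user for whom monotonicity fails. The second inequality in (2) forces $r(q)\in E$. Given $q(x)=q$, this part has probability at most $\pi(q)\mathbf 1\{r(q)\in E\}$. Its average over $E$ is at most $(1-s)\pi(q)\le\pi(q)/2$.

Adding the three parts gives

$$G_p(s)\le\phi_p(s)+\frac{1-\mathbb E[\pi(q)\mathbf 1\{q\text{ monotone}\}]}2\le\phi_p(s)+\frac{1-\phi_p(1)}2 .\tag{3}$$

*Many users.* The function $\phi_p$ is the generating function of a measure of mass at most one on the compact space $\{0,1,\dots,\infty\}$. Along a subsequence, these measures converge weakly to some $w$. Each map $k\mapsto s^k$ is continuous on this space. Hence $\phi_p(s)\to\phi(s):=\sum_kw_ks^k$ for all $s\in[0,1]$, and $W=\phi(1)$.

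For $s<\sigma$, Lem. 6 and the law of large numbers give $G_p(s)\le\mathrm{risk}(\sigma)+o(1)$. For $s>\tau$, or for $s=\tau=1$, they give $G_p(s)\ge\mathrm{power}(\tau)-o(1)$. Apply (1) and (3) and let $p\to\infty$. Since $\phi$ is continuous on $[0,1)$, letting $s\uparrow\sigma$, and $s\downarrow\tau$ when $\tau<1$, proves both inequalities.

If the rule is Paretian, then $1\le W+(1-W)/2$, so $W=1$. Also $F(\varnothing)=1$, so asymmetry gives $F([p])=0$. Now (1) at $s=0$ gives $\phi_p(0)=0$, and hence $w_0=0$. Prop. 1 completes the comparison with the jury. □

*Proof of Cor. 3.* Since $\tau^k=(\sigma^k)^\gamma$, Thm. 2 and Hölder's inequality show that any rule with risk at most $\delta$ satisfies

$$\mathrm{power}(\tau)\le W^{1-\gamma}\delta^\gamma+\frac{1-W}2.\tag{4}$$

(a) For $\delta=\sigma^k$, the derivative of the right side in $W\in(0,1]$ is at least $(1-\gamma)\tau^k-\frac12\ge0$. Its maximum is therefore $\tau^k$, which the jury of size $k$ attains.

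(b) Since $\tau^L\ge1-L(1-\tau)\ge\sigma$, we have $\gamma\le1/L$. Also $W^{1-\gamma}\le(1-\gamma)W+\gamma\le W+\gamma$. The right side of (4) is thus at most $\max\{\frac12,\delta^\gamma\}+1/L$.

Conversely, Algorithm 2 has zero risk and power at least $\frac12-1/L$. For $\delta>0$, the jury of size $\lceil\ln\delta/\ln\sigma\rceil$ has risk at most $\delta$ and power at least $\tau\delta^\gamma\ge\delta^\gamma-1/L$. □

### A.4 The exact limit under a hard floor

Choose $\epsilon$ with $(1-\sigma)/(L+1)<\epsilon<1-\tau$. Then $(L+1)\epsilon<2(1-\sigma)<1$. Let $\mu$ be the law of a subset of $[p]$ that contains each user independently with probability $\epsilon$. Call a family $\mathcal A$ of subsets *large* if $\mu(\mathcal A)\ge p^{-1/2}$.

**Lemma 9** (Dissent accumulates)**.** *For all sufficiently large $p$, any large families $\mathcal A_1,\dots,\mathcal A_{L+1}$ have members $A_i\in\mathcal A_i$ with $|\bigcup_iA_i|>(1-\sigma)p$.*

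*Proof.* Let $f_i(E)=\min_{A\in\mathcal A_i}|E\triangle A|$. Changing one user changes $f_i$ by at most one, so the Efron–Stein inequality gives $\mathrm{Var}_\mu f_i\le p/4$. Since $f_i$ vanishes on $\mathcal A_i$, we get $p^{-1/2}(\mathbb Ef_i)^2\le p/4$. Thus $\mathbb Ef_i\le p^{3/4}/2$.

Assign each user independently to at most one of $E_1,\dots,E_{L+1}$, choosing each with probability $\epsilon$. These sets are disjoint, and each has law $\mu$. Let $A_i\in\mathcal A_i$ be nearest to $E_i$. Then

$$\mathbb E\Big|\bigcup_iA_i\Big|\ge(L+1)\big(\epsilon p-p^{3/4}/2\big),$$

which exceeds $(1-\sigma)p$ for large $p$. □

*Proof of Thm. 4.* Let $\rho=\inf_n\rho_n=\lim_n\rho_n$. Prop. 1 gives $\rho\ge L/(2L+2)$. Choosing an optimal random safe order for each population defines a rule with zero risk and power $\rho$. Apply Lem. 6 to this rule, with $p$ large.

Call a family of subsets of $[p]$ *admissible* if it contains $\varnothing$ and all its members have size at most $(1-\sigma)p$. To each label associate the family

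$$\mathcal S(q)=\{\varnothing\}\cup\{D:q_D>0\}.$$

It is almost surely admissible, because $\mathbb E[q_D]=F(D)=0$ when $|D|>(1-\sigma)p$. For admissible families $\mathcal S,\mathcal S'$, define

$$\mathcal A(\mathcal S,\mathcal S')=\{E: D\cup E\in\mathcal S\text{ for every }D\in\mathcal S'\}.$$

Almost surely,

$$x\succ y\quad\Longrightarrow\quad\Delta(x,y)\in\mathcal A\big(\mathcal S(q(x)),\mathcal S(q(y))\big).\tag{5}$$

For $D=\varnothing$ this follows from Lem. 8(a). For $q_D(y)>0$ it follows from Lem. 8(b) with $C=D\cup\Delta(x,y)$.

Draw an arc $\mathcal S\to\mathcal S'$ when $\mathcal A(\mathcal S,\mathcal S')$ is large. This deterministic graph has no walk $\mathcal S_{L+1}\to\dots\to\mathcal S_0$. Otherwise, choose $A_i\in\mathcal A(\mathcal S_i,\mathcal S_{i-1})$ by Lem. 9. Starting from $\varnothing\in\mathcal S_0$, induction gives $A_1\cup\dots\cup A_i\in\mathcal S_i$. At $i=L+1$ this contradicts admissibility.

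Let $u(q)\in\{0,\dots,L\}$ be the length of the longest walk from $\mathcal S(q)$. This length decreases strictly along arcs. Because $\nu$ does not depend on the dissent set, we may average (5) over $E\sim\mu$:

$$\begin{aligned}
\mathbb E_{E\sim\mu}F(E)&\le\int\mu\big(\mathcal A(\mathcal S(q),\mathcal S(q'))\big)\,d\nu(q,q')\\
&\le p^{-1/2}+\nu\{u(q)>u(q')\}\\
&\le p^{-1/2}+\frac12\Big(1-\frac1{L+1}\Big).
\end{aligned}$$

The last step is Lem. 8(c). Since $\epsilon<1-\tau$, the left side is at least $\rho-o(1)$ by Lem. 6. Let $p\to\infty$. □

### A.5 Finitely many items

We may assume $\sigma_0\le\frac34$. Set

$$\beta=2\sigma_0-1,\qquad b=\lceil8/\beta\rceil,\qquad \lambda=\frac{1-\sigma}{1-\sigma_0},\qquad d=\Big\lfloor\frac{\ln n}{\ln(2b)}\Big\rfloor,$$

and let $\eta=1/(8L)$ and $\kappa=e^{-\beta\eta d/8}$.

**The population.** The items are the pairs $(v,t)\in[b]^d\times\{0,1\}^d$, so there are at most $n$. With probability $\lambda$, a user picks a uniform coordinate $r$ and a uniform direction, and sorts first by $v_r$ in that direction. The other users skip this step. Every user then sorts by $t$, preferring lexicographically larger strings, and breaks remaining ties uniformly at random.

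Consider $(v,t)\succ(v',t')$. If $t\le t'$, its support is at most $\frac12$. If $t>t'$, its dissent is $\lambda\,\mathrm{dist}(v,v')/(2d)$, where dist is Hamming distance. This has two consequences.

- If the comparison meets the floor, then $v$ and $v'$ agree in at least $\beta d$ coordinates.
- If $t>t'$ and $\mathrm{dist}(v,v')\le2\eta d$, it is a target comparison. Indeed, its dissent is at most $\lambda\eta\le(1-\sigma)/(2L)<1-\tau$.

**The test pair.** Draw $v$ uniformly. Obtain $v'$ by resampling each coordinate uniformly with probability $\eta$. The law of $(v,v')$ is symmetric. Independently, draw a length uniformly from $\{0,\dots,d-1\}$ and a uniform binary string $a$ of that length. Let $t$ and $t'$ be independent uniform extensions of $a1$ and $a0$. Put $x=(v,t)$ and $y=(v',t')$.

By a Chernoff bound, $(x,y)$ is a target comparison except with probability at most $e^{-\eta d/3}\le\kappa$.

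**Lemma 10** (Safe orders on the test pair)**.** *Let $\Lambda=1+d\log_2b$. Every deterministic safe order satisfies*

$$\Pr(x\succ y)\le\frac12+\sqrt{\frac{2\ln\Lambda}d}+2\kappa .$$

*Proof.* For an item $i$, let $B(i)\subseteq[b]^d$ contain the first components of $i$ and of all items displayed below $i$. Let $u(i)=\lfloor\log_2|B(i)|\rfloor$, which takes at most $\Lambda$ values. By transitivity, $x\succ y$ implies $B(x)\supseteq B(y)$. Hence

$$\Pr(x\succ y)\le\Pr\big(u(x)>u(y)\big)+\Pr\big(x\succ y,\ u(x)=u(y)\big).\tag{6}$$

*The first term.* Let $P_{v,a}$ be the law of $u(v,t)$ when $t$ is a uniform extension of $a$. It is the midpoint of $P_{v,a0}$ and $P_{v,a1}$, so both lie at the same total variation distance $T(v,a)$ from it. With $H$ denoting entropy, Pinsker's inequality gives

$$2T(v,a)^2\le H(P_{v,a})-\tfrac12H(P_{v,a0})-\tfrac12H(P_{v,a1}).$$

Average over the strings of each length and sum over the $d$ lengths. The right side telescopes to at most $\ln\Lambda$, so $\mathbb ET\le\sqrt{\ln\Lambda/(2d)}$.

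The law of $(u(x),u(y))$ is $\mathbb E[P_{v,a1}\otimes P_{v',a0}]$. It is within total variation distance $2\,\mathbb ET$ of the symmetric law $\mathbb E[P_{v,a}\otimes P_{v',a}]$. The first term of (6) is therefore at most $\frac12+\sqrt{2\ln\Lambda/d}$.

*The second term.* Order $[b]^d$ uniformly at random, independently of the test pair. Let $\ell(i)$ be the first element of $B(i)$. If $x\succ y$ and $u(x)=u(y)$, then $\ell(x)=\ell(y)$ with probability $|B(y)|/|B(x)|>\frac12$. It suffices to prove $\Pr(\ell(x)=\ell(y))\le\kappa$.

Condition on the random order and on $t,t'$. For $z\in[b]^d$, let

$$U_z=\{v:\ell(v,t)=z\},\qquad U'_z=\{v':\ell(v',t')=z\}.$$

Safety implies that every member of either set agrees with $z$ in at least $\beta d$ coordinates. Let $\psi(v)=2^{d-\mathrm{dist}(v,z)}$. Under resampling, an agreeing coordinate multiplies $\psi$ by $1-\frac\eta2(1-\frac1b)\le1-\eta/4$ on average. Any other coordinate multiplies it by $1+\eta/b$ on average. For $v\in U_z\cup U'_z$, this gives

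$$\mathbb E\Big[\frac{\psi(v')}{\psi(v)}\,\Big|\,v\Big]\le\exp\Big(-\frac{\beta\eta d}4+\frac{\eta d}b\Big)\le\kappa .$$

Now use $1\le\frac12\big(\psi(v')/\psi(v)+\psi(v)/\psi(v')\big)$ and the symmetry of $(v,v')$ to obtain

$$\Pr(v\in U_z,\ v'\in U'_z)\le\frac\kappa2\big(\Pr(v\in U_z)+\Pr(v'\in U'_z)\big).$$

Each of the families $(U_z)$ and $(U'_z)$ partitions $[b]^d$. Summing over $z$ gives $\Pr(\ell(x)=\ell(y))\le\kappa$. □

*Proof of Thm. 5(a).* The lower bound is Prop. 1. For the upper bound, some random safe order displays the test pair with probability at least $\rho_n-\kappa$. Lem. 10 gives

$$\rho_n\le\frac12+\sqrt{\frac{2\ln\Lambda}d}+3e^{-\beta d/(64L)}.$$

Finally, $d=\Theta(\ln n)$ and $\Lambda=O(\ln n)$, with constants depending only on $\sigma_0$. □

For larger $L$, we divide each comparison's dissent among several links.

**Lemma 11** (Subdivision)**.** *Let $j\ge1$ be an integer with $\tau':=1-j(1-\tau)\ge\sigma$. If $jm^2\le n$, then*

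$$1-\rho_m(\sigma,\tau')\le j\,\big(1-\rho_n(\sigma,\tau)\big).$$

*Proof.* Take a population on $m$ items. For each comparison $(x,y)$ with support at least $\tau'$, add new items $z_1,\dots,z_{j-1}$, and write $z_0=x$ and $z_j=y$.

A user who prefers $x$ to $y$ inserts the new items in order immediately below $x$. A user who prefers $y$ picks $i\in[j]$ uniformly. This user inserts $z_1,\dots,z_{i-1}$ in order immediately below $x$, and $z_i,\dots,z_{j-1}$ in order immediately above $y$. The only link that this user opposes is $(z_{i-1},z_i)$. Process the comparisons one at a time; insertions never change the order of existing items.

The new population has at most $jm^2$ items, and every link has support at least $\tau$. Take a random safe order that displays each link with probability at least $\rho_n(\sigma,\tau)$. Its restriction to the original items is safe. By transitivity and a union bound, it withholds $(x,y)$ with probability at most $j(1-\rho_n(\sigma,\tau))$. □

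*Proof of Thm. 5(b).* For the upper bound, draw a jury of size $k=\lceil3\ln n/(1-\sigma)\rceil$. It is unsafe with probability at most $n^2\sigma^k\le1/n$. In that event, return the empty order. A target comparison is withheld with probability at most

$$k(1-\tau)+\frac1n\le\frac{3\ln n+1}L+\frac1n\le\frac{5\ln n}L .$$

Only the last step uses $L\le\sqrt n$, so this also shows that $\rho_n\to1$ whenever $n\to\infty$ and $L/\ln n\to\infty$.

For the lower bound, let $m=\lfloor n^{1/4}\rfloor$. By part (a), there is $c_1>0$ such that, for large $n$, we have $\rho_m(\sigma,\tau')\le\frac34$ whenever $1\le(1-\sigma)/(1-\tau')\le c_1\ln n$. Put

$$j=\Big\lceil\frac{L+1}{c_1\ln n}\Big\rceil,\qquad\tau'=1-j(1-\tau).$$

Once $c_1\ln n\ge2$, we have $j\le L\le\sqrt n$. Hence $\tau'\ge\sigma$ and $jm^2\le n$. Also $(1-\sigma)/(1-\tau')<(L+1)/j\le c_1\ln n$. Lem. 11 now gives

$$1-\rho_n(\sigma,\tau)\ge\frac1{4j}\ge c\min\Big\{1,\frac{\ln n}L\Big\},$$

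after decreasing $c$ if necessary. □
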